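# Mean Shift Need Not Converge: Counterexamples and Short Proofs of What Remains

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Comaniciu and Meer asserts that, for a convex and monotonically decreasing kernel profile, both the mean shift iterates and their density values converge. The published proof for the iterates is known to be incorrect. We show that the statement itself is false, so that no proof at full strength exists. For eight explicit points in $R^3$ we construct a compactly supported, convex, nonincreasing $C^\infty$ profile and a starting point whose iterates accumulate on a circular arc. A second construction, with seven points and a $C^2$ profile, gives nonconvergence in the plane. For convex nonincreasing profiles with finite slope at the origin and limit zero at infinity, we give short proofs of three positive statements. The density values always converge. The iterates converge in dimension one. They also converge in every dimension if the profile is piecewise analytic, corners being allowed. Only this last statement uses a deep result, the Łojasiewicz inequality.

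**Keywords:** mean shift; convergence; counterexample; kernel density estimation; Łojasiewicz inequality

## 1 Introduction

An increasing objective function is weak evidence that an algorithm converges. The values can settle, and the steps can shrink to zero, while the iterates travel back and forth forever. The distinction matters for the mean shift procedure [7], [4], since a cluster is defined through the limit of the iterates.

Theorem 1 of Comaniciu and Meer [5] states that a convex, monotonically decreasing profile guarantees the convergence of the iterates, as well as the monotone convergence of their density values. The argument for the density values is sound. The argument for the iterates relies, in the last line of [5, (A.7)], on

$$\sum_j\|\mathbf y_{j+1}-\mathbf y_j\|^2\ \ge\ \Big\|\sum_j(\mathbf y_{j+1}-\mathbf y_j)\Big\|^2 ,$$

which fails for two equal nonzero steps. The error was pointed out by Li, Hu and Wu [9].

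The later convergence results fall into two groups. The first restricts the setting, to finitely many stationary points [9], to one dimension [2], or to large bandwidths and completely monotone profiles [12]. The second restricts the kernel, which is taken to be Epanechnikov [8], analytic [15], or subanalytic with a Lipschitz gradient [16]. The general statement was still described as open in 2026 [14].

We do not give a simpler proof of the general statement, because *it is false in every dimension $d\ge 2$*. We prove this, and give short proofs of the parts which survive.

Nonconvergent gradient trajectories of smooth functions are classical. The "Mexican hat" examples [13, p.14], [1], which have a recent version for a discrete algorithm [3], are the source of our idea of an orbit which approaches a curve of stationary points without settling. In those examples the objective can be designed freely. Here it must be a finite sum of translates of one radial function with a convex profile, and the step is dictated by that profile. We know of no earlier counterexample under these constraints.

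In Section 2 the procedure is defined and the positive results are stated. In Section 3 the counterexamples are described, and in Section 4 their scope is discussed. The proofs are in the Appendix.

## 2 The Mean Shift Procedure

Let $\mathbf x_1,\dots,\mathbf x_n\in R^d$ be the data. We rescale the bandwidth to one and omit the normalization constant, which does not affect the iterates.

A profile $k:[0,\infty)\to[0,\infty)$ is called *admissible* if it is continuous, convex and nonincreasing, has a finite right derivative at $0$, and tends to zero at infinity. Put $g=-k'$. At a corner, $-g$ may be any fixed value between the two one-sided derivatives. Thus $g\ge0$ and

$$k(v)-k(u)\ge g(u)(u-v)\qquad u,v\ge 0. \tag{1}$$

Define

$$f(\mathbf y)=\sum_{i}k(\|\mathbf y-\mathbf x_i\|^2),\qquad W(\mathbf y)=\sum_i g(\|\mathbf y-\mathbf x_i\|^2),\qquad \mathbf N(\mathbf y)=\sum_i g(\|\mathbf y-\mathbf x_i\|^2)\,\mathbf x_i .$$

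The procedure starts from a point $\mathbf y_1$ with $W(\mathbf y_1)>0$ and iterates

$$\mathbf y_{j+1}=T(\mathbf y_j),\qquad T=\mathbf N/W. \tag{2}$$

When $k$ is differentiable,

$$\nabla f(\mathbf y)=2\big(\mathbf N(\mathbf y)-W(\mathbf y)\,\mathbf y\big)=2W(\mathbf y)\big(T(\mathbf y)-\mathbf y\big). \tag{3}$$

### 2.1 Results for All Admissible Profiles

**Theorem 1** *Let $k$ be admissible and $W(\mathbf y_1)>0$.*

*(a) The iterates are well defined and satisfy*

$$f(\mathbf y_{j+1})-f(\mathbf y_j)\ge W(\mathbf y_j)\,\|\mathbf y_{j+1}-\mathbf y_j\|^2. \tag{4}$$

*The sequence $f(\mathbf y_j)$ is nondecreasing and convergent, and $\sum_j\|\mathbf y_{j+1}-\mathbf y_j\|^2<\infty$.*

*(b) If $d=1$, the iterates converge.*

Part (a) is the valid portion of [5], and is included with its proof for completeness. See [6] for its interpretation as bound optimization. Part (b) was obtained in [2] for differentiable $k$ with $k$ and $g$ strictly decreasing, through a case analysis aimed at eventual monotonicity. Our proof takes a few lines and needs none of these assumptions. It uses the observation, going back to Ostrowski [11], that a bounded sequence with vanishing steps has a connected set of limit points.

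### 2.2 A Sufficient Condition in Any Dimension

Call $k$ *piecewise analytic* if there are points $0=\tau_0<\tau_1<\cdots\to\infty$ such that on each $[\tau_l,\tau_{l+1}]$ it agrees with a function which is real analytic on a neighborhood of that closed interval.

**Theorem 2** *If $k$ is admissible and piecewise analytic and $W(\mathbf y_1)>0$, then $\sum_j\|\mathbf y_{j+1}-\mathbf y_j\|<\infty$. In particular, the iterates converge.*

The theorem covers the Epanechnikov, biweight and normal profiles. It also covers truncated normal weights, which arise from $k(u)=\max(e^{-u/2}-c,0)$, $0<c<1$.

The method is that of [1], applied to mean shift by Yamasaki and Tanaka [15], [16], and its depth lies in the Łojasiewicz inequality. We only add the remark that the iteration sees finitely many analytic functions. This removes, for piecewise analytic profiles, the Lipschitz gradient assumption of [16].

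## 3 Failure of Convergence

All the data points share one profile. However, if the squared distances from the orbit to two data points stay in disjoint intervals, the weights of these points can be adjusted independently. Both constructions exploit this near the unit sphere.

Write $\sigma=\|\mathbf y\|^2-1$. If $\mathbf e$ is a coordinate vector and $\xi$ the corresponding coordinate of $\mathbf y$, then

$$\|\mathbf y\mp r\mathbf e\|^2=r^2+1+\sigma\mp2r\xi. \tag{5}$$

### 3.1 A Smooth Counterexample in Three Dimensions

**Theorem 3** *For the eight data points*

$$\pm6\mathbf e_1,\quad \pm8\mathbf e_1,\quad \pm10\mathbf e_2,\quad \pm10\mathbf e_3$$

*in $R^3$ there are a compactly supported admissible $C^\infty$ profile and a starting point for which the limit points of (2) form a nondegenerate circular arc.*

We derive here the map $T$ used in the proof. Let $\mathbf y=(a,b,z)$ be near $\mathbf e_2$. The squared distances from $\mathbf e_2$ to the data are $37,37,65,65,81,121,101,101$.

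Begin with $g(u)=126-u$, the weight function of a biweight kernel. By (5), a pair $\pm r\mathbf e$ contributes $4r^2\xi\,\mathbf e$ to $\mathbf N$ and $2(125-r^2-\sigma)$ to $W$. Since $6^2+8^2=10^2$,

$$\mathbf N=400\,\mathbf y,\qquad W=400-8\sigma .$$

Now add to $g$ three local terms,

$$-\Big(\frac{u-37}{6}\Big)^4\ \text{ near }37,\qquad \Big(\frac{u-65}{8}\Big)^4\ \text{ near }65,\qquad \psi(u-101)\ \text{ near }101, \tag{6}$$

with $\psi$ still to be chosen. The weights $r^{-4}(\sigma\mp2ra)^4$ at $\pm r\mathbf e_1$ contribute

$$\big(-16r^{-2}\sigma^3a-64\sigma a^3\big)\mathbf e_1\ \text{ to }\mathbf N,\qquad 2r^{-4}\sigma^4+48r^{-2}\sigma^2a^2+32a^4\ \text{ to }W.$$

When the case $r=6$ is subtracted from the case $r=8$, the terms in $\sigma a^3$ and $a^4$ cancel. Therefore

$$T(a,b,z)=\frac{\big(400(1+\kappa\sigma^3)a,\ \ 400b,\ \ 400z+10(P_+-P_-)\big)}{400+E(\sigma,a)+P_++P_-} \tag{7}$$

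where $\kappa=7/14400$, $P_\pm=\psi(\sigma\mp20z)$, and

$$E(\sigma,a)=-8\sigma-\tfrac7{12}\sigma^2a^2+2(8^{-4}-6^{-4})\sigma^4 .$$

Each step multiplies the ratio $a/b$ by exactly $1+\kappa\sigma^3$. The two weights $P_\pm$ are free, and they suffice to steer $\sigma$ and $z$. We will impose

$$\sigma_j=j^{-1/3}\sin(\log j),\qquad z_j=1/\log j .$$

Since $\sum_j \sin^3(\log j)/j$ oscillates, so does $a/b$. The slow decay of $z_j$ makes the required function $\psi$ infinitely differentiable.

### 3.2 A Counterexample in the Plane

In the plane there is no spare coordinate $z$. The orbit is instead made to wind around an arc of the unit circle, passing it alternately on the outside and on the inside.

**Theorem 4** *For the seven data points*

$$\mathbf 0,\quad \pm6\mathbf e_1,\quad \pm8\mathbf e_1,\quad \pm10\mathbf e_2$$

*in $R^2$ there are a compactly supported admissible $C^2$ profile and a starting point for which (2) does not converge.*

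Both examples embed in higher dimensions by appending zero coordinates. After normalization their kernels meet all the requirements of [5, Sec.2]. With Theorem 1(b), this shows that *the iterates converge for all admissible profiles, data and starting points if and only if $d=1$*.

## 4 Discussion

Convexity of the profile yields ascent and square summable steps. Convergence of the iterates for $d\ge2$ requires more, and Theorem 3 shows that for $d\ge3$ even infinite differentiability is not enough. Reading "decreasing" in the strict sense does not help. Both orbits use $g$ only on $[0,123]$, where it is positive and strictly decreasing, and beyond this interval it can be given a smooth, exponentially decreasing tail.

The examples use specially constructed profiles and starting points. We make no claim about typical starting points or about starts at a data point, and we do not know whether a $C^\infty$ counterexample exists in the plane. For the piecewise analytic kernels used in practice, Theorem 2 gives the guarantee intended in [5].

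## Appendix

### Proof of Theorem 1

(a) Suppose $W(\mathbf y_j)>0$ and let $g_i=g(\|\mathbf y_j-\mathbf x_i\|^2)$. Since $\mathbf y_{j+1}$ is the mean of the data with weights $g_i$, inequality (1) gives

$$f(\mathbf y_{j+1})-f(\mathbf y_j)\ge\sum_i g_i\big(\|\mathbf y_j-\mathbf x_i\|^2-\|\mathbf y_{j+1}-\mathbf x_i\|^2\big)=W(\mathbf y_j)\|\mathbf y_{j+1}-\mathbf y_j\|^2 .$$

If $\mathbf y_2=\mathbf y_1$, the sequence is constant. Otherwise $c=f(\mathbf y_2)/n>0$. Choose $U$ with $k(U)\le c/2$. If $f(\mathbf y)\ge nc$, some $u=\|\mathbf y-\mathbf x_i\|^2$ has $k(u)\ge c$, and (1) with $v=U$ yields $g(u)\ge c/(2U)$. By induction all the iterates are defined and $W(\mathbf y_j)\ge c/(2U)$ for $j\ge2$. As $f\le nk(0)$, the values $f(\mathbf y_j)$ increase to a limit $f^*$, and summing (4) shows that the steps are square summable.

(b) For $j\ge2$ the iterates lie in the convex hull of the data. Suppose $\alpha=\liminf y_j<\limsup y_j=\beta$. The steps tend to zero, so every point of $(\alpha,\beta)$ is a limit point. By continuity $f=f^*$ on this interval. Some iterate $y_m$ lies in it, so $f(y_m)=f^*$, and by (4) the sequence is constant from $y_m$ on. This is a contradiction. ∎

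### Proof of Theorem 2

We use the Łojasiewicz inequality [10], see also [1]: *if $F$ is real analytic near $\mathbf p$, there are $\theta\in(0,1)$ and $C>0$ such that $|F(\mathbf y)-F(\mathbf p)|^\theta\le C\|\nabla F(\mathbf y)\|$ near $\mathbf p$.*

Let $e_j=f^*-f(\mathbf y_j)$. If some $e_j$ vanishes, the sequence is eventually constant. Assume therefore that all $e_j>0$.

Consider pairs $(I,\varphi)$ of two kinds: an interval $[\tau_l,\tau_{l+1}]$ with the analytic extension of $k$, and a single point $\{\tau_l\}$ with the affine function $k(\tau_l)-g(\tau_l)(u-\tau_l)$. For each $u\ge0$, some pair has $u\in I$, $\varphi(u)=k(u)$ and $\varphi'(u)=-g(u)$. Only finitely many pairs are needed, since the iterates are bounded.

A choice of one pair $(I_i,\varphi_i)$ for each data point defines a function $F(\mathbf y)=\sum_i\varphi_i(\|\mathbf y-\mathbf x_i\|^2)$. It is analytic near the compact set $S=\{\mathbf y:\|\mathbf y-\mathbf x_i\|^2\in I_i\text{ for all }i\}$. For every $j$, one of these finitely many choices satisfies

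$$\mathbf y_j\in S,\qquad F(\mathbf y_j)=f(\mathbf y_j),\qquad \nabla F(\mathbf y_j)=2W(\mathbf y_j)(\mathbf y_{j+1}-\mathbf y_j).$$

Cover each compact set $S\cap\{F=f^*\}$ by finitely many open Łojasiewicz neighborhoods. On the rest of $S$, the quantity $|F-f^*|$ is bounded away from zero. Taking the largest $\theta$ and $C$, we obtain for all large $j$

$$e_j^\theta\le2C\,W(\mathbf y_j)\|\mathbf y_{j+1}-\mathbf y_j\|.$$

The concavity of $e\mapsto e^{1-\theta}$ and (4) now give

$$e_j^{1-\theta}-e_{j+1}^{1-\theta}\ \ge\ (1-\theta)\frac{e_j-e_{j+1}}{e_j^\theta}\ \ge\ \frac{1-\theta}{2C}\|\mathbf y_{j+1}-\mathbf y_j\|,$$

and the left side telescopes. ∎

### Proof of Theorem 3

*Step 1: Cutoffs.* Let $\chi$ be smooth, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. If $\varphi$ is smooth near zero and $\varphi(0)=\varphi'(0)=0$, then $\chi(v/\eta)\varphi(v)$ has $C^1$ norm $O(\eta)$. Fix $\eta<1$ so that the two quartic terms in (6), cut off in this way, have $C^1$ norm less than $1/2$.

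*Step 2: The orbit.* For real $t\ge2$ put

$$\sigma(t)=t^{-1/3}\sin(\log t),\qquad z(t)=1/\log t,\qquad L(t)=\log\big(1+\kappa\sigma(t)^3\big),$$

$$\ell(t)=\sum_{m=0}^\infty\big[L(2+m)-L(t+m)\big].$$

We have $L^{(q)}(t)=O(t^{-1-q})$ for every $q\ge0$. Hence the series converges, can be differentiated termwise, and

$$\ell(t+1)-\ell(t)=L(t),\qquad \ell^{(q)}(t)=O(t^{-q})\quad (q\ge1). \tag{A.1}$$

Comparing the sum $\ell'(t)=-\sum_mL'(t+m)$ with the corresponding integral gives

$$\ell'(t)=L(t)+O(t^{-2})=\kappa t^{-1}\sin^3(\log t)+O(t^{-2}).$$

Therefore

$$\ell(t)=\kappa\big(\tfrac13\cos^3(\log t)-\cos(\log t)\big)+\text{const}+o(1). \tag{A.2}$$

In particular $\ell$ is bounded. For large $t$ define

$$\rho=\varepsilon e^{\ell},\qquad b=\sqrt{\frac{1+\sigma-z^2}{1+\rho^2}},\qquad a=\rho b,\qquad \boldsymbol\gamma=(a,b,z),$$

where $\varepsilon>0$ is so small that $16a<\eta/4$ and $b>0.9$ for large $t$. Then $\|\boldsymbol\gamma\|^2-1=\sigma$, in agreement with the notation of Section 3. By (A.1), $\rho(t+1)=(1+\kappa\sigma(t)^3)\rho(t)$.

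*Step 3: The required weights.* Define $P_\pm(t)$ by

$$P_++P_-=400\Big(\frac{b(t)}{b(t+1)}-1\Big)-E(\sigma(t),a(t)),\qquad P_+-P_-=40\Big(\frac{b(t)z(t+1)}{b(t+1)}-z(t)\Big). \tag{A.3}$$

With these values the denominator of (7) at $\boldsymbol\gamma(t)$ is $400\,b(t)/b(t+1)$. The right side of (7) is then

$$\big(\rho(t+1)b(t+1),\ b(t+1),\ z(t+1)\big)=\boldsymbol\gamma(t+1). \tag{A.4}$$

It remains to find a smooth $\psi$ which produces these weights.

*Step 4: Smoothness.* Let $D=t\,d/dt$, and consider smooth functions defined for large $t$.

- Let $\mathcal B$ be the class of $F$ with $D^qF=O(1)$ for every $q\ge0$. Equivalently, $F^{(q)}=O(t^{-q})$ for every $q\ge 0$.
- Let $\mathcal I$ be the class of $F$ with $D^qF=O((\log t)^{-M})$ for all $q,M\ge0$.

By the product and chain rules, $\mathcal B$ is an algebra. It is stable under the shift $t\mapsto t+1$ and under composition with functions smooth near the closure of the range. The class $\mathcal I$ is an ideal of $\mathcal B$, stable under $D$ and under multiplication by $\log t$. If $F\in\mathcal B$, then $F(t+1)-F(t)\in\mathcal I$, because its $q$-th derivative is $O(t^{-q-1})$.

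We have $\sigma\in\mathcal I$ and $z,\ell\in\mathcal B$, hence $a,b,1/b\in\mathcal B$. The polynomial $E$ is divisible by $\sigma$. It follows from (A.3) that $P_\pm\in\mathcal I$.

Put $v_\pm=\sigma\mp20z$. Since $Dz=-z^2$,

$$Dv_\pm=z^2\big(\pm20+(\log t)^2D\sigma\big),\qquad (\log t)^2D\sigma\in\mathcal I .$$

For large $t$, therefore, $v_+$ increases to zero and $v_-$ decreases to zero, both with nonvanishing derivative. Moreover $1/Dv_\pm\in(\log t)^2\mathcal B$. The equations

$$\psi(v_\pm(t))=P_\pm(t),\qquad\psi(0)=0$$

thus define $\psi$ on a neighborhood of zero, smoothly away from zero. For every $q\ge0$,

$$\psi^{(q)}(v_\pm(t))=\Big(\frac1{Dv_\pm}D\Big)^qP_\pm\in\mathcal I .$$

So $\psi$ and all its derivatives tend to zero as $v\to0$. Hence $\psi$ is $C^\infty$, with $\psi(0)=\psi'(0)=0$.

*Step 5: The profile.* Cut off $\psi$ as in Step 1, with a radius $\eta'<1$ which makes its $C^1$ norm less than $1/2$. Let $G(u)$ be $126-u$ plus the three cut-off terms (6). Their supports are disjoint, so $G>0$ and $G'<0$ on $[0,125]$. Take a smooth nonincreasing $\omega$, equal to one on $[0,123]$ and zero on $[125,\infty)$, and set

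$$g=\omega G,\qquad k(u)=\int_u^\infty g(v)\,dv .$$

This profile is admissible, $C^\infty$ and compactly supported.

For large $t$ we have $|\sigma|+16a<\eta/2$ and $|v_\pm|<\eta'/2$. The squared distances from $\boldsymbol\gamma(t)$ to $\pm6\mathbf e_1,\pm8\mathbf e_1,\pm10\mathbf e_3$ then lie where the respective cutoffs equal one. Those to $\pm10\mathbf e_2$ lie in $[79,84]\cup[118,123]$, where $g(u)=126-u$. Thus (7) holds at $\boldsymbol\gamma(t)$, and (A.4) gives $T(\boldsymbol\gamma(t))=\boldsymbol\gamma(t+1)$.

Start the procedure at $\boldsymbol\gamma(j_0)$ for a large integer $j_0$. Along the orbit $\sigma\to0$ and $z\to0$. By (A.2), the limit points of $a/b=\varepsilon e^{\ell(j)}$ form a nondegenerate interval. The limit points of the orbit therefore form a nondegenerate arc of the unit circle in the plane $z=0$. ∎

### Proof of Theorem 4

We first make $f$ locally constant and then perturb it. The orbit is found by following the procedure backward.

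*Step 1: A locally constant density.* Choose a smooth, compactly supported, nonincreasing $g_0\ge0$, with $g_0>0>g_0'$ on $[0,123]$, such that

$$g_0(1+v)=162-10v-0.06v^2,\qquad g_0(r^2+1+v)=c_r-v+v^2/100 .$$

The first formula is required near $v=0$. The second is required near $v=0$ with $c_6=50$ and $c_8=45$, and near $v=\pm20$ with $c_{10}=20$. Such a function exists, since the prescribed slopes are negative and the prescribed values at $1,37,65,81,121$ are $162,50,45,44,4$. Let $k_0(u)=\int_u^\infty g_0$.

For $\mathbf y=(a,b)$ near $\mathbf e_2$, a pair $\pm r\mathbf e$ contributes $r^2(4-0.08\sigma)\xi\,\mathbf e$ to $\mathbf N$ and $2c_r-2\sigma+0.02\sigma^2+0.08r^2\xi^2$ to $W$. Adding the three pairs and the origin gives

$$\mathbf N=(400-8\sigma)\mathbf y,\qquad W=400-8\sigma .$$

By (3), the density is constant near $\mathbf e_2$.

Take a point $(a_0,b_0)$ on the unit circle with $a_0>0$ small and $b_0>0$. Its seven squared distances to the data are distinct. On the half plane $b>0$ use the coordinates $s=(a-a_0)/\eta$ and $\sigma$. Fix $\eta>0$ so small that on

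$$\Omega=\{|s|\le2,\ |\sigma|\le\eta\}$$

the density is constant and the seven squared distances range over disjoint closed subintervals of $(0,123)$.

The squared distance to $r\mathbf e_1$ is $\sigma-2r\eta s$ plus a constant. Consider any function

$$\Phi=\sum_{r\in\{0,\pm6,\pm8\}}\varphi_r(\sigma-2r\eta s),\qquad \varphi_r\in C^2(R). \tag{B.1}$$

Subtract from $k_0$ the five functions $\lambda\varphi_r$, translated to the corresponding intervals and cut off outside small neighborhoods of them. Since $k_0'<0<k_0''$ on $[0,123]$, for small $\lambda>0$ the result is a compactly supported admissible $C^2$ profile. On $\Omega$ it satisfies

$$f=\text{const}-\lambda\Phi,\qquad T(\mathbf y)=\mathbf y-\mu(\mathbf y)\nabla\Phi(\mathbf y),\qquad\mu=\frac{\lambda}{2W}>0. \tag{B.2}$$

Here $\nabla$ is the Euclidean gradient, while $\Phi_s,\Phi_\sigma$ will denote partial derivatives in the coordinates $(s,\sigma)$.

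*Step 2: Backward steps.* The field $\mu\nabla\Phi$ has $C^1$ norm $O(\lambda)$. Fix $\lambda$ small. By the contraction principle, every $\mathbf p$ with $|s|\le3/2$, $|\sigma|\le\eta/2$ has a preimage $\mathbf p'\in\Omega$ under $T$, with

$$\mathbf p'-\mathbf p=\mu(\mathbf p')\nabla\Phi(\mathbf p'),\qquad\|\mathbf p'-\mathbf p\|\le2\mu(\mathbf p)\|\nabla\Phi(\mathbf p)\|. \tag{B.3}$$

We call $\mathbf p\mapsto\mathbf p'$ a *backward step*. Inequality (4) gives

$$\Phi(\mathbf p')-\Phi(\mathbf p)\ge\tfrac12\mu(\mathbf p')\|\nabla\Phi(\mathbf p')\|^2. \tag{B.4}$$

Since $\nabla\Phi(\mathbf p')=\eta^{-1}\Phi_s\mathbf e_1+2\Phi_\sigma\mathbf p'$, we also have $\mathbf p=(1-2\mu\Phi_\sigma)\mathbf p'-\mu\eta^{-1}\Phi_s\mathbf e_1$. Hence

$$\text{in a backward step the change of }a/b\text{ has the sign of }\Phi_s(\mathbf p'). \tag{B.5}$$

*Step 3: Choice of $\Phi$.* Put $w_m=10^{-m}$, $\delta_m=10^{-m^2}$ and $c=1/(12\eta)$. Fix $m_0\ge2$ such that $12c\delta_m<w_m$ for all $m\ge m_0$.

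Let $B$ be smooth and nondecreasing, zero on $(-\infty,1]$ and one on $[2,\infty)$, and put $B_m(s)=B((s-1)/w_m)$. Let $\zeta$ be smooth, with $0\le\zeta\le1$, supported in $[2,5]$ and equal to one on $[3,4]$. Define

$$H(0)=0,\qquad H'(\sigma)=9\sigma|\sigma|\Big(1-2\sum_{m\ge m_0}\zeta\big((-1)^m\sigma/\delta_m\big)\Big),$$

$$E_m(s,\sigma)=300\,\delta_m^2\int_{\sigma-4\delta_m}^{4\delta_m-\sigma}B_m(s+c\tau)\,d\tau,$$

$$\Phi(s,\sigma)=s\sigma^3+H(\sigma)+\sum_{m\ge m_0}E_m\big((-1)^ms,(-1)^m\sigma\big).$$

Under backward steps, the first term moves the orbit along the arc, the second confines it to a lane, and the third carries it across the circle beyond the end of the arc.

Each term has the form (B.1).

- The fourth powers of five pairwise nonproportional linear forms span the binary quartics, by the Vandermonde determinant. This accounts for $s\sigma^3$.
- The $\zeta$ terms have disjoint supports, so $|H'|\le9\sigma^2$ and $H''=O(|\sigma|)$. Thus $H\in C^2$.
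- Using a primitive of $B_m$, the function $E_m$ is a difference of functions of $s-c\sigma$ and $s+c\sigma$, which correspond to $r=\pm6$. The resulting series converge locally in $C^2$, because $\sum\delta_m^2/w_m<\infty$.

Define the compact sets

$$C_m=\{1\le(-1)^{m+1}s\le1+5w_{m+1},\quad\delta_m\le(-1)^m\sigma\le2\delta_m\}.$$

**Claim.** *For every large $m$ there is an integer $J_m$ such that each point of $C_m$ reaches $C_{m-1}$ in at most $J_m$ backward steps, all within $\Omega$.*

We take $m$ even. For odd $m$ the same argument applies with the signs of $s$, $\sigma$ and of the change of $a/b$ reversed. Write $\delta=\delta_m$, $w=w_m$ and $\nu=|\sigma|+\delta$. The symbols $o$ and $O$ refer to $m\to\infty$ and are uniform on

$$Q=\{|s|\le1+5w,\ -2\delta_{m-1}\le\sigma\le4\delta\}.$$

Note that $\nu=o(w)$ on $Q$.

*Step 4: Estimates on $Q$.* The terms of the series in $\Phi$ with index $l<m$ vanish on $Q$, since the argument of $B_l$ is at most $1+w_l/2+6c\delta_l<1+w_l$. The sum $Z$ of the terms with $l>m$ satisfies

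$$Z=o(\delta^2\nu),\qquad Z_s=o(\delta^2\nu),\qquad Z_\sigma=o(\delta^2).$$

With $M=B_m(s+c(4\delta-\sigma))$, the monotonicity of $B_m$ gives

$$0\le E_m\le600\delta^2(4\delta-\sigma)M,\qquad 0\le\partial_sE_m=O(\delta^2\nu/w),\qquad -600\delta^2\le\partial_\sigma E_m\le-300\delta^2M .$$

Consequently $\Phi_s=o(\nu^2)$ and $\Phi_\sigma=O(\nu^2)$. By (B.3), a backward step from a point of $Q$ changes $s$ and $\sigma$ by $o(\nu)$.

Let $Q^*=Q\cap\{\Phi\ge\delta^3/2\}$. On $C_m$ we have $H=(3+o(1))\sigma^3$ and $s\sigma^3\ge-2\sigma^3$, so $C_m\subset Q^*$. Call a point of $Q^*$ *falling* if $\sigma\le\delta/50$, or $\sigma\ge3\delta$, or $s\ge1+2w$. The following hold on $Q^*$.

(i) *If $\sigma\ge\delta/100$, then $\Phi_s>0$.* Indeed, $\Phi_s\ge\sigma^3-o(\delta^2\nu)$.

(ii) *If $|\sigma|\le\delta/50$, then $300M\ge1/20$ and $s\ge1+w/2$.* Here $|s\sigma^3+H|\le5|\sigma|^3$, so $\Phi\ge\delta^3/2$ forces $E_m\ge0.49\delta^3$. Hence $300M\ge0.49/8.04>1/20$. Also, $M>0$ requires $s>1+w-O(\delta)$.

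(iii) *At falling points $\Phi_\sigma\le-c_1\nu^2$, for an absolute constant $c_1>0$.* We start from

$$\Phi_\sigma\le6\sigma^2+H'(\sigma)-300\delta^2M+o(\delta^2)$$

and distinguish three cases.

- If $\sigma\le-\delta/50$ or $\sigma\ge3\delta$, then $H'=-9\sigma^2$, and the bound is at most $-3\sigma^2+o(\delta^2)$.
- If $|\sigma|\le\delta/50$, by (ii) it is at most $(0.006-0.05+o(1))\delta^2$.
- If $s\ge1+2w$ and $0\le\sigma\le4\delta$, then $M=1$, and it is at most $(240-300+o(1))\delta^2$.

By (i) and (iii), $\Phi$ has no stationary point in $Q^*$.

If a backward step $\boldsymbol\Delta=\mathbf p'-\mathbf p$ ends at a falling point, then $\Phi_s=o(|\Phi_\sigma|)$ there. Thus $\boldsymbol\Delta=2\mu\Phi_\sigma(\mathbf p'+o(1))$ with $\Phi_\sigma<0$, and

$$\sigma(\mathbf p')-\sigma(\mathbf p)=2\mathbf p'^\top\boldsymbol\Delta-\|\boldsymbol\Delta\|^2=-(2+o(1))\|\boldsymbol\Delta\|\le-\|\boldsymbol\Delta\|. \tag{B.6}$$

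*Step 5: Proof of the Claim.* Starting at $\mathbf p_0\in C_m$, take backward steps $\mathbf p_1,\mathbf p_2,\dots$ until the first index $J$ at which the orbit leaves

$$Q'=\{|s|\le1+4w,\ -\delta_{m-1}\le\sigma\le3\delta\}.$$

The steps are $o(\nu)$ and $\Phi$ increases, so all these points, including $\mathbf p_J$, lie in $Q^*$. This set is compact and contains no stationary point. By (B.4), $J$ is therefore bounded by some $J_m$ independent of $\mathbf p_0$. The exit is not through $\sigma>3\delta$, since $\mathbf p_J$ would then be falling, contrary to (B.6).

Let $I\le J$ be the first index with $\sigma(\mathbf p_I)\le\delta/100$ or $s(\mathbf p_I)\ge1+3w$. Before this index (or up to $J$, if there is none), $a/b$ increases by (i) and (B.5). On these points $|\sigma|\le4\delta$, so $a$ equals an increasing function of $a/b$ up to an error $O(\delta)$. Hence

$$s\ge s(\mathbf p_0)-O(\delta)\ge-1-w .$$

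It follows that $I$ exists, for otherwise $\mathbf p_J\in Q'$. Moreover $I\ge1$ and $-1-w\le s(\mathbf p_{I-1})<1+3w$.

The point $\mathbf p_I$ is falling. Suppose $\mathbf p_I,\dots,\mathbf p_{i-1}$ are falling, where $I<i\le J$. By (B.6), $\sigma$ decreases along the path from $\mathbf p_{I-1}$ to $\mathbf p_{i-1}$, and this path has length $O(\delta_{m-1})=o(w)$. If $\sigma(\mathbf p_I)\le\delta/100$, we get $\sigma(\mathbf p_i)\le\delta/50$. If $s(\mathbf p_I)\ge1+3w$, we get $s(\mathbf p_i)\ge1+2w$. In both cases $\mathbf p_i$ is falling.

By induction all of $\mathbf p_I,\dots,\mathbf p_J$ are falling, and $s$ varies by only $o(w)$ along $\mathbf p_{I-1},\dots,\mathbf p_J$. Thus $|s(\mathbf p_J)|\le1+4w$, and the exit must occur with

$$-2\delta_{m-1}\le\sigma(\mathbf p_J)<-\delta_{m-1}.$$

The first of these points with $\sigma\le\delta/100$ has $\sigma\ge0$, because the step leading to it is $o(\delta)$. By (ii) it has $s\ge1+w/2$. Therefore $s(\mathbf p_J)\ge1$ and $\mathbf p_J\in C_{m-1}$, which proves the Claim.

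*Step 6: The forward orbit.* Fix $m_1$ such that the Claim holds for all $m>m_1$. For $l>m_1$ let $A_l$ be the set of points of $C_{m_1}$ whose forward iterates visit $C_{m_1+1},\dots,C_l$ in this order, stay in $\Omega$ until then, and take at most $J_m$ steps to pass from $C_{m-1}$ to $C_m$.

Each $A_l$ is compact, since $T$ is continuous on $\Omega$ and there are finitely many possible visiting times. It is nonempty, by repeated application of the Claim to a point of $C_l$. The sets $A_l$ are nested, so they have a common point $\mathbf y_1$.

The orbit of $\mathbf y_1$ visits every $C_m$ with $m\ge m_1$. Hence $s(\mathbf y_j)\ge1$ infinitely often and $s(\mathbf y_j)\le-1$ infinitely often, and the orbit does not converge. ∎

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optimization*, vol. 16, pp. 531–547, 2005.

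[2] Y. Aliyari Ghassabeh, "On the convergence of the mean shift algorithm in the one-dimensional space," *Pattern Recog. Letters*, vol. 34, 2013. arXiv:1407.2961.

[3] M. Besançon and T. Q. Le, "On the iterate convergence of AdaGrad for generalized smooth convex optimization," arXiv:2608.00482, 2026.

[4] Y. Cheng, "Mean shift, mode seeking, and clustering," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 17, pp. 790–799, 1995.

[5] D. Comaniciu and P. Meer, "Mean shift: A robust approach toward feature space analysis," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 24, pp. 603–619, 2002.

[6] M. Fashing and C. Tomasi, "Mean shift is a bound optimization," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 27, pp. 471–474, 2005.

[7] K. Fukunaga and L. D. Hostetler, "The estimation of the gradient of a density function, with applications in pattern recognition," *IEEE Trans. Information Theory*, vol. 21, pp. 32–40, 1975.

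[8] K. Huang, X. Fu, and N. D. Sidiropoulos, "On convergence of Epanechnikov mean shift," in *Proceedings of the AAAI Conference on Artificial Intelligence*, 2018. arXiv:1711.07441.

[9] X. Li, Z. Hu, and F. Wu, "A note on the convergence of the mean shift," *Pattern Recog.*, vol. 40, pp. 1756–1762, 2007.

[10] S. Łojasiewicz, *Ensembles semi-analytiques*. IHES lecture notes, 1965.

[11] A. M. Ostrowski, *Solution of Equations and Systems of Equations*. Academic Press, second edition, 1966.

[12] S. Pal, "Convergence and clustering analysis for mean shift with radially symmetric, positive definite kernels," arXiv:2506.19837, 2025.

[13] J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems: An Introduction*. Springer, 1982.

[14] D. Pastor, E. Dupraz, I. Hbilou, and G. Ansel, "A novel theoretical analysis for clustering heteroscedastic Gaussian data without knowledge of the number of clusters," arXiv:2604.01943, 2026.

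[15] R. Yamasaki and T. Tanaka, "Properties of mean shift," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 42, 2020.

[16] R. Yamasaki and T. Tanaka, "Convergence analysis of mean shift," arXiv:2305.08463, 2023.
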